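# How Smooth Must the Loss Be for Edge of Stability to Reduce Sharpness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Li and Panigrahi (2022) proved that Normalized Gradient Descent (GD) on a $C^4$ loss $L$, and GD on $\sqrt L$, drift along a manifold of minimizers so as to reduce sharpness. Their limiting flow depends only on the Hessian along the manifold, so one might expect a Lipschitz Hessian to suffice. We show that this assumption allows any drift at all. Given a smooth sharpness function and an unrelated smooth vector field, we construct a loss with Lipschitz Hessian and that sharpness on which GD on $\sqrt L$ follows the field to any prescribed accuracy. This holds from every initialization and at every small learning rate. On losses of the same regularity, Normalized GD can freeze or drive the sharpness to infinity. Conversely, we prove that both limiting flows are valid for $C^3$ losses. The dividing line is therefore between bounded and continuous third derivatives. We also show that the constant-rank assumption, whose necessity was left open, cannot be dropped even at one point.

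## 1 Introduction

GD on neural networks typically operates on the *Edge of Stability* (EoS), where the iterates oscillate along directions of high curvature (Cohen et al., 2021). A common explanation of its implicit bias is that these oscillations reduce the *sharpness* $\lambda$, the top eigenvalue of the Hessian. Arora, Li and Panigrahi (2022), henceforth ALP, proved this for two algorithms of the form

$$x_{t+1}=x_t-\eta_t\nabla L(x_t)+\nu_t .$$

*Normalized GD* has $\eta_t=\eta/\|\nabla L(x_t)\|$, and *GD on $\sqrt L$* has $\eta_t=\eta/(2\sqrt{L(x_t)})$. Here $\eta$ is the learning rate (LR) and $\nu_t$ is a tiny perturbation. Near a manifold $\Gamma$ of zero loss, in the time $\tau=\eta^2t$, the iterates approach the flow $\dot X=W(X)$, where

$$W=-\tfrac14\nabla_\Gamma\log\lambda\quad\text{(Normalized GD)},\qquad W=-\tfrac18\nabla_\Gamma\lambda\quad\text{(GD on }\sqrt L).\tag{1}$$

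ALP assume $L\in C^4$. The standard assumption in second-order optimization is a Lipschitz Hessian, and we write $C^{2,1}$ for its local version. Whenever $\lambda$ is smooth along $\Gamma$, the flow (1) makes sense for such losses too. We ask whether it still describes the iterates.

**Definition 1.1.** A sequence $(z_t)_{t\ge t_0}$ *$\varepsilon$-follows* a vector field $V$ at LR $\eta$ if, for all $t_0\le t\le t'$,

$$\Big\|z_{t'}-z_t-\eta^2\sum_{j=t}^{t'-1}V(z_j)\Big\|\le\varepsilon\big(\eta^2(t'-t)+\eta\big).$$

For bounded Lipschitz $V$, Grönwall's inequality then keeps the sequence within $O(\varepsilon+\eta^2)$ of the flow of $V$ on bounded intervals of $\tau$.

### 1.1 A Threshold at Three Derivatives

**Our Contribution:**

1. On $C^{2,1}$ losses meeting all the other assumptions of ALP, GD on $\sqrt L$ can $\varepsilon$-follow any vector field, whatever the sharpness is (Theorem 4.2). With slightly less regularity, a single loss realizes every flow, and the LR selects among them (Corollary 4.3).
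2. On $C^{2,1}$ losses, both algorithms can freeze in any codimension (Theorem 3.2). Normalized GD can also increase the sharpness without bound (Theorem 4.5).
3. On $C^3$ losses, both flows in (1) are valid (Theorem 4.4).
4. Normalized GD can be stopped by a single point at which the Hessian loses rank, even for a quartic polynomial (Theorem 4.6).

These results also say how small the LR must be for smooth losses. Fix the manifold, the Hessian on it, and a bound on third derivatives. The flow for GD on $\sqrt L$ is valid when $\eta\|\nabla^4L\|\to0$, and it can fail completely when this product is only bounded.

**Novelty of Our Analysis:** Averaging over the two-step oscillation discards its *phase*, the position of the two endpoints relative to $\Gamma$. For GD on $\sqrt L$, the phase can complete a cycle every $\Theta(1/\eta)$ steps. We convert this cycling into motion along $\Gamma$, using a perturbation that is cubic in the distance to $\Gamma$. The positive result avoids the limit map of gradient flow, whose regularity is the reason ALP need a fourth derivative.

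**Conventions.** Our counterexamples allow *arbitrary* perturbations with $\|\nu_t\|\le\eta^5$. This includes the unperturbed algorithms and the noise used by ALP. If an iterate lands on $\Gamma$, we use any limit of the updates at nearby points. When $\Gamma$ is a hyperplane $\{y=0\}$, we use the limit from $y>0$.

## 2 Related Works

**Sharpness reduction:** Related limits were obtained for normalization layers by Lyu et al. (2022) and for sharpness-aware minimization by Wen et al. (2023). The self-stabilization analysis of Damian et al. (2023) assumes a bound on fourth derivatives. MacDonald and Vidal (2026) treat large-step GD on $C^\infty$ least-squares problems, and Caporali et al. (2026) treat damped Polyak steps on smooth losses. Josz (2026) allows nonsmooth semialgebraic losses, given a suitable Lyapunov function. We know of no earlier work that determines the regularity needed for (1).

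**Non-gradient drift:** Damian et al. (2021) and Li et al. (2022) constructed gradient noise that makes SGD cycle along its minimizers. Our examples need no noise.

**Fine structure in the landscape:** Pinning by wiggly energies is classical (Abeyaratne et al., 1996), as is transport by ratchets (Reimann, 2002). We borrow both ideas. Kong and Tao (2020) showed that fine structure can make GD chaotic, and Ma et al. (2022) reported multiscale structure in neural network losses.

**Tools:** The potential in Appendix B is of the type used by Bartlett et al. (2023) for sharpness-aware minimization on quadratics. The coupling argument there comes from Jin et al. (2017) and is also used by ALP.

## 3 Warm-up: Freezing Both Algorithms

Write $x=(z,y)\in\mathbb R^k\times\mathbb R^M$ and $\Gamma=\{y=0\}$. Let $C_b^\infty$ denote the smooth functions that are bounded together with each derivative. Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$.

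We will add to a smooth loss a term $R$ that is smooth off $\Gamma$ and locally satisfies

$$|\partial^\alpha R|\le C\|y\|^{3-|\alpha|}\qquad(|\alpha|\le3).\tag{2}$$

Such a term is $C^{2,1}$ and does not change the Hessian on $\Gamma$.

Fix a smooth $\chi\ge0$, supported in $[1/4,4]$, with $\sum_{n\in\mathbb Z}\chi(4^ny)=1$ for $y>0$. For $r\in\mathbb R$ and $y>0$, define the *groove function*

$$g(r,y)=y\sum_{n\in\mathbb Z}\chi(4^ny)\,\frac{1-\cos(2\pi4^nr)}{2\pi4^n}.\tag{3}$$

Its grooves become finer as $y\to0$, but some of their walls line up across all scales.

**Lemma 3.1.** We have $|\partial^\alpha g|\le C_\alpha y^{2-|\alpha|}$, and the same bounds hold for every subsum of (3). If $h=4^{-m}$ and $0<y\le h$, then

$$\partial_rg(r,y)=\pm\tfrac{\sqrt3}{2}y\qquad\text{for } r\in h(\mathbb Z\pm\tfrac13).$$

*Proof.* Boundedly many terms contribute near any $y$. They have $4^{-n}\asymp y$, so each derivative costs a factor $O(1/y)$. If $y\le h$, only terms with $n\ge m$ contribute. For these, $4^nr\equiv\pm\frac13\pmod 1$, because $4\equiv1\pmod3$. ∎

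**Theorem 3.2 (Freezing).** Let $H(z)$ be a uniformly positive definite $M\times M$ matrix with entries in $C_b^\infty$. There is a $C^{2,1}$ loss with the same zero set and the same Hessian on $\Gamma$ as $\frac12y^\top H(z)y$, with the following property. For either algorithm and all small $\eta$, every run with $\|y_0\|=O(\eta)$ has $\sup_t\|z_t-z_0\|=O(\eta)$.

*Proof.* Take

$$L=\tfrac12y^\top H(z)y+A\,\kappa(\|y\|/y_*)\,\|y\|\sum_{i=1}^kg(z_i,\|y\|),$$

with $A$ large and then $y_*$ small. The added term is nonnegative and satisfies (2). For $\|y\|\le y_*$ we have $y\cdot\nabla_yL\ge c\|y\|^2$ and $\|\nabla L\|\asymp\sqrt L\asymp\|y\|$. Hence $\eta_t\asymp\eta/\|y_t\|$ and

$$\|y_{t+1}\|^2\le\|y_t\|^2-c\eta\|y_t\|+C\eta^2,\qquad\|y_{t+1}-y_t\|\ge2c\eta .$$

Thus $\|y_t\|\le h$ for all $t$, for some $h=4^{-m}=O(\eta)$. Moreover, one of any two consecutive iterates has $\|y\|\ge c\eta$.

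Fix $i$ and choose $r\in h(\mathbb Z+\frac13)$ in $[z_{0,i},z_{0,i}+h]$. For large $A$, Lemma 3.1 gives $\partial_{z_i}L\ge\|y\|^2$ when $z_i=r$ and $\|y\|\le h$. Also $\partial_{z_i}^2L=O(\|y\|)$. Therefore $e_t=z_{t,i}-r$ satisfies

$$e_{t+1}\le2\max(e_t,0)-c'\eta\|y_t\|+\eta^5 .$$

By induction, $e_t\le\eta^5$ for all $t$. Indeed, if $\|y_t\|\ge c\eta$, then $e_{t+1}\le0$. Otherwise $t=0$ or $\|y_{t-1}\|\ge c\eta$, so $e_t\le0$ and $e_{t+1}\le\eta^5$. A wall in $h(\mathbb Z-\frac13)$ gives the lower bound in the same way. ∎

## 4 Main Results

### 4.1 Assumptions and Notations

The following are the assumptions of ALP on the loss, with $C^4$ removed.

**Assumption 4.1.** The loss $L\ge0$ is $C^2$ and vanishes on a $C^2$ submanifold $\Gamma$ of codimension $M\ge1$. For $p\in\Gamma$, the Hessian $H(p)=\nabla^2L(p)$ has rank $M$ and a simple top eigenvalue.

Let $\lambda=\lambda_1>\lambda_2\ge\dots\ge\lambda_M$ be the positive eigenvalues of $H$, with unit eigenvectors $v=v_1,\dots,v_M$. Let $\Pi_j$ project onto the span of $v_j,\dots,v_M$. Near $\Gamma$, write $x=p+\xi$, where $p$ is the nearest point of $\Gamma$. Set $q=H\xi/\eta$ for Normalized GD and $q=(2H)^{1/2}\xi/\eta$ for GD on $\sqrt L$.

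In these coordinates, the initial conditions of ALP's Theorems 4.4 and 4.6 read

$$\|\Pi_jq_0\|\le\lambda_j+O(\eta)\ \ \text{for all }j,\qquad|\langle v,q_0\rangle|\ge c_0,\qquad\|q_0\|\le\lambda-c_0,\tag{4}$$

for a constant $c_0>0$. Their noise is uniform in a ball of radius $\eta^{100}$ and is added once every $\Theta(\eta^{-0.1})$ steps.

### 4.2 Results for Losses with Lipschitz Hessian

**Theorem 4.2 (Any drift).** Let $\lambda\in C_b^\infty(\mathbb R^k)$ with $\inf\lambda>0$, let $V\in C_b^\infty(\mathbb R^k;\mathbb R^k)$, and let $\varepsilon>0$. There are a loss $L$ on $\mathbb R^k\times\mathbb R$ and $\eta_0>0$ with the following properties.

1. $L$ is $C^{2,1}$, is smooth off $\Gamma=\{y=0\}$, and vanishes exactly on $\Gamma$. It satisfies Assumption 4.1 with sharpness $\lambda(z)$.
2. For every $\eta\le\eta_0$ and every initialization of GD on $\sqrt L$, there is $t_0=O(1+|y_0|/\eta)$ such that $|y_t|=O(\eta)$ for $t\ge t_0$ and $(z_t)_{t\ge t_0}$ $\varepsilon$-follows $V$.
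3. For each $\eta\le\eta_0$ there is a $C^\infty$ loss $L_\eta$ that satisfies item 1, and item 2 at that LR. On $|y|\le1$ it has $\|\nabla^3L_\eta\|\le C$ and $\|\nabla^4L_\eta\|\le C/\eta$, with $C$ independent of $\eta$.

For example, $V=+\frac18\nabla\lambda$ runs the flow of ALP backwards. The field $V$ may also have limit cycles or be chaotic.

**Corollary 4.3 (One loss for all flows).** For $\lambda$ as above, there is one loss satisfying Assumption 4.1 with sharpness $\lambda$, and lying in $C^{2,\alpha}$ for every $\alpha<1$, with the following property. For every bounded Lipschitz field $V$ there is a sequence of LRs $\eta\to0$ along which GD on $\sqrt L$, started at $(z_0,y_0)$ with $|y_0|\le\eta$, satisfies $z_{\lfloor\tau/\eta^2\rfloor}\to X(\tau)$ locally uniformly. Here $\dot X=V(X)$ and $X(0)=z_0$.

### 4.3 Results for $C^3$ Losses

**Theorem 4.4.** Let $L\in C^3$ satisfy Assumption 4.1, and let $K\subset\Gamma$ be compact. On a fixed neighborhood of $K$, let $\nabla^3L$ be bounded by $B$ and have modulus of continuity $\omega$. Fix $T,\varepsilon>0$. Run either algorithm, with the noise of ALP, from a point satisfying (4) with $p_0\in K$. Let $n$ be the smaller of $\lfloor T/\eta^2\rfloor$ and the first time $p_t\notin K$. For $\eta\le\eta_0$, with probability at least $1-\eta^{10}$,

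$$\max_{t\le n}\Big\|p_t-p_0-\eta^2\sum_{j<t}W(p_j)\Big\|\le\varepsilon+CT\,\omega(C\eta).$$

The constants $C$ and $\eta_0$ depend on $L$ only through $\Gamma$, $H|_\Gamma$, $B$ and the neighborhood.

By Arzelà–Ascoli, every limit of the rescaled paths solves $\dot X=W(X)$ until it is stopped. If the solution is unique and stays in the interior of $K$, the paths converge to it in probability. For $C^4$ losses, $\omega(C\eta)=O(\eta\|\nabla^4L\|)$. Together with item 3 of Theorem 4.2, this gives the LR threshold stated in the introduction.

### 4.4 Further Results for Normalized GD

Theorem 3.2 refutes (1) for Normalized GD on $C^{2,1}$ losses, even under (4). From a thin layer around $\Gamma$, where (4) does not hold, the algorithm can also climb.

**Theorem 4.5 (Unbounded sharpness).** There are $\mu,\delta>0$ and a $C^{2,1}$ loss on $\mathbb R^2\times\mathbb R$, satisfying Assumption 4.1 with sharpness $2e^{2\mu z_1}$, with the following property. For $\eta=4^{-n}$ with $n$ large, Normalized GD started with $|z_{0,2}|\le\delta\eta$ and $|y_0|\le\eta^3$ satisfies, for all $t$,

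$$|y_t|=O(\eta),\qquad z_{t,1}\ge z_{0,1}+\eta^2t/6-O(\eta^2).$$

ALP leave open whether their rank assumption is necessary. Consider the quartic

$$L(z,u,y)=\big(1+(1-z-2u)^2\big)y^2+u^2\big(z^2+(u-z)^2\big).\tag{5}$$

Its zero set is the $z$-axis, where the Hessian is $\operatorname{diag}(0,4z^2,2+2(1-z)^2)$. For $|z|<1/2$ the top eigenvalue is simple, and the rank is $2$ except at the origin. The flow (1) for Normalized GD crosses the origin with velocity $1/4$.

**Theorem 4.6 (Rank drop at one point).** There is $T>0$ such that, for small $\eta$, Normalized GD on (5) started at $(z_0,0,\eta/2)$ with $-T\le z_0<0$ has $z_t\le O(\sqrt\eta)$ for all $t\le T/\eta^2$.

This initialization satisfies (4). For $z_0$ near $0$, the flow is a constant distance past the origin at time $T$.

## 5 Proof Overview

**Theorem 4.2.** Let $L=f^2$ with $f$ smooth. Two steps of GD on $|f|$ that start on opposite sides of $\Gamma$ move the iterate by about $-\frac{\eta^2}2\nabla\|\nabla f\|^2$. The tangential part of this vector is the sharpness-reducing drift. Its normal part can make the upper endpoint of the oscillation sink toward $\Gamma$. After $\Theta(1/\eta)$ steps that endpoint passes through $\Gamma$, and the next step jumps straight back to height $\Theta(\eta)$. We call this cycle a *sweep*.

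We cut slanted grooves into the landscape above $\Gamma$. The sinking endpoint stays in its groove and so moves sideways by $\Theta(\eta)$. The vertical jump does not undo this motion. The net velocity is of order $\eta^2$, and the slant determines it.

At height $y$ the grooves have width of order $y$ and change $L$ by order $y^3$. Their third derivatives are therefore bounded but discontinuous at $\Gamma$.

**Theorem 4.4.** Continuity of $\nabla^3L$ determines the tangential force up to $o(\eta^2)$. An almost monotone potential shows that the oscillation is aligned with $v$ at all but $O(1/\eta)$ times. The dependence on the phase then telescopes.

**Theorems 4.5 and 4.6.** When one endpoint of a Normalized GD oscillation is almost on $\Gamma$, the other switches rapidly between the two sides. It favors the side with the gentler slope, which permits steady climbing. In (5), a plane through the origin that meets $\Gamma$ obliquely acts as a barrier.

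## 6 Conclusion

The flows of ALP are valid when the third derivative is continuous. When it is only bounded, the Hessian on the manifold need not determine the implicit bias, or even the direction in which the sharpness changes.

Our losses are designed, and we do not claim that neural networks contain such grooves. Arbitrary drift is proved for GD on $\sqrt L$ in codimension one; in higher codimension we prove only freezing. Theorem 4.4 keeps the noise and initial conditions of ALP, and gives no explicit rate.

## A Omitted Proofs for Losses with Lipschitz Hessian

### A.1 Construction

We choose $N$ large, then $y_*$ small, then $\eta_0$ small. Constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $N$, while those in $O_N(\cdot)$ may. In particular, $O_N(\eta^3)=O(\eta^2/N)$.

Put $a(z)=\sqrt{\lambda(z)/2}$, and define the slanted coordinate

$$w=z+\frac{2y}{N}V(z).$$

Let $L=(f+G)^2$, where

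$$f=ay+\kappa(y/y_*)\frac{Ny^2}{2a},\qquad G=\frac{\kappa(y/y_*)}{N}\sum_{i=1}^kg(N^2w_i,y)\quad(y>0),$$

and $G=0$ for $y\le0$. Lemma 3.1 gives $\partial^\alpha G=O_N(y^{2-|\alpha|})$, and hence

$$\partial^\alpha(L-f^2)=O_N(y^{3-|\alpha|})\qquad(y>0,\ |\alpha|\le4).\tag{6}$$

For small $y_*$ we have $a/2\le\partial_y(f+G)\le2a$ everywhere. So $L$ vanishes exactly on $\Gamma$, and $\sqrt L=\operatorname{sign}(y)(f+G)$. By (6), $L$ is $C^{2,1}$, and its Hessian on $\Gamma$ has the single nonzero eigenvalue $2a^2=\lambda$. This proves item 1.

Each step moves $y$ toward, and possibly past, zero by an amount between $\eta\inf a/3$ and $3\eta\sup a$. So some $t_0=O(1+|y_0|/\eta)$ has $y_{t_0-1}<0\le y_{t_0}$, and $|y_t|\le3\eta\sup a$ for all $t\ge t_0-1$. From then on the cutoff equals $1$.

For $0<y\le y_*$, put $\gamma_i=\partial_rg(N^2w_i,y)=O(y)$, and put $\gamma=0$ at $y=0$. Differentiation gives

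$$\nabla_zG=N\gamma+O(y^2),\qquad\partial_yG=O(y).\tag{7}$$

### A.2 Dividing Time into Sweeps

Call $t\ge t_0$ an *upper time* if $0\le y_t\le\eta a(z_t)+\eta^2$. Write $\Delta$ for the change from time $t$ to time $t+2$.

**Lemma A.1.** At an upper time $t$ we have $y_{t+1}<0$, and

$$\Delta y=-N\eta^2+O(\eta^2),\tag{8}$$

$$\Delta z=2\eta^2V(z_t)+\Delta w+O(\eta^2/N),\tag{9}$$

$$\|\Delta w+\eta N\gamma\|_\infty\le C_0\eta^2,\tag{10}$$

where $C_0\ge1$ does not depend on $N$.

*Proof.* By (7), for large $N$,

$$y_{t+1}\le y_t\Big(1-\frac{\eta N}{2a}\Big)-\eta a+\eta^5\le\eta^2-\frac{N\eta^2}{2}+\eta^5<0 .$$

The two steps therefore start on opposite sides of $\Gamma$, and

$$\Delta x=\eta\big(\nabla f(x_{t+1})-\nabla f(x_t)\big)-\eta\nabla G(x_t)+O(\eta^5).$$

We have $x_{t+1}-x_t=(0,-\eta a)+O_N(\eta^2)$ and $\partial_y\nabla f(z,0)=(\nabla a,N/a)$. Taylor expansion of the smooth function $f$, together with (7), gives (8) and

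$$\Delta z=-\eta^2a\nabla a-\eta N\gamma+O_N(\eta^3).$$

Finally, $\Delta w=\Delta z+(2/N)V(z_t)\Delta y+O_N(\eta^3)$. Substituting (8) gives (9), and substituting the formula for $\Delta z$ then gives (10). ∎

If $y_{t-1}<0\le y_t$, then $y_t\le\eta a(z_{t-1})+\eta^5\le\eta a(z_t)+O_N(\eta^3)$, so $t$ is an upper time. In particular, $t_0$ is one. After an upper time $t$ there are two cases.

- If $y_{t+2}\ge0$, then $t+2$ is an upper time. Indeed, $y$ has decreased by at least $N\eta^2/2$, while $\eta a(z)$ has changed by $O_N(\eta^3)$.
- If $y_{t+2}<0$, then $y_{t+2}=O_N(\eta^2)$ by (8). Hence $y_{t+3}=\eta a+O_N(\eta^2)$, and $t+3$ is an upper time.

The first sweep begins at $t_0$. In the second case, a new sweep begins at $t+3$. Thus each sweep consists of double steps followed by one single step. By (8), each sweep lasts $O(1/(N\eta))$ steps, and each sweep after the first lasts $\Theta(1/(N\eta))$ steps.

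**Lemma A.2.** Over the double steps of one sweep, $w$ varies by $O(\eta/N^2)$.

*Proof.* First consider the double steps starting with $y\ge2C_0\eta/N$. By (8), they form an initial part of the sweep. Choose $h=4^{-m}=\Theta(\eta)$ with $h\ge3\eta\sup a$. Fix $i$ and put $r=N^2w_i$. By (10), a double step sends $r$ to

$$r-\eta N^3\partial_rg(r,y)+e,\qquad|e|\le C_0N^2\eta^2 .$$

Since $\partial_r^2g=O(1)$, the map $r\mapsto r-\eta N^3\partial_rg(r,y)$ is increasing for small $\eta$.

Enclose the initial value of $r$ in an interval $[r_-,r_+]$ of length at most $2h$, with $r_\pm\in h(\mathbb Z\pm\frac13)$. By Lemma 3.1, the map moves each endpoint inward by

$$\tfrac{\sqrt3}2\eta N^3y\ge\sqrt3\,C_0N^2\eta^2>|e| .$$

So $r$ stays in the interval, and $w_i$ varies by at most $2h/N^2$.

By (8), only $O(1/(N^2\eta))$ double steps start with $y<2C_0\eta/N$. In each of them $N\gamma=O(\eta)$, so $\Delta w=O(\eta^2)$ by (10). Their total contribution is also $O(\eta/N^2)$. ∎

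### A.3 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of item 2.* Sum (9) over any part of one sweep. By Lemma A.2, the error in Definition 1.1 is at most

$$O(\eta/N^2)+O\big(1/(N\eta)\big)\cdot O(\eta^2/N)+O_N(\eta^2)=O(\eta/N^2).$$

The last term on the left covers unpaired steps and the replacement of $2V(z_t)$ by $V(z_t)+V(z_{t+1})$. An interval $[t,t']$ meets at most $2+O(N\eta(t'-t))$ sweeps. Its total error is therefore $O(\eta/N^2+\eta^2(t'-t)/N)$. Taking $N$ large proves item 2. ∎

*Proof of item 3.* Delete from (3) all terms with $4^{-n}<C_0\eta/(2N)$. This leaves $g$ unchanged for $y\ge2C_0\eta/N$, the only region where we used the walls. The derivative bounds hold uniformly for subsums, so the proof above applies unchanged. Now $G$ vanishes for $y\le C_0\eta/(8N)$. The loss is therefore $C^\infty$, and (6) gives the stated bounds. ∎

*Proof of Corollary 4.3.* Choose fields $V_j\in C_b^\infty$ such that every continuous field is a locally uniform limit of a subsequence. Let $L_j=(ay+R_j)^2$ be the loss constructed above for $V_j$ and $\varepsilon=1/j$. Then $|\partial^\alpha R_j|\le C_j|y|^{2-|\alpha|}$ for $|\alpha|\le3$.

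Choose small LRs $h_j$, each below the threshold $\eta_0$ of $L_j$, with $C_j\le\log(1/h_j)$ and $4\sqrt{h_{j+1}}<h_j^5$. Let $\psi_j(y)$ be a smooth cutoff that equals $1$ for $h_j^5\le|y|\le\sqrt{h_j}$, vanishes outside $h_j^5/2\le|y|\le2\sqrt{h_j}$, and has $|\psi_j^{(i)}|\le C|y|^{-i}$ for $i\le3$. The supports are disjoint. Set

$$L=\Big(ay+\sum_j\psi_jR_j\Big)^2 .$$

Near $\Gamma$, the function $L-a^2y^2$ satisfies (2) with an extra factor $\log(1/|y|)$. So $L\in C^{2,\alpha}$ for every $\alpha<1$, with the required Hessian on $\Gamma$.

On $|y|\le\sqrt{h_j}$, the gradients of $\sqrt L$ and $\sqrt{L_j}$ differ only where $|y|<h_j^5$, and there by $O(h_j^5\log(1/h_j))$. A run on $\sqrt L$ with $\eta=h_j$ and $|y_0|\le\eta$ is therefore a run on $\sqrt{L_j}$ with perturbations of size at most $2\eta^5$. The proof of item 2 is unchanged by this factor of two. So after $O(1)$ steps the run $(1/j)$-follows $V_j$. Pass to a subsequence with $V_j\to V$ and apply Grönwall's inequality. ∎

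## B Omitted Proofs for $C^3$ Losses

We work over a compact neighborhood of $K$ in $\Gamma$. The kernel of $H$ is the tangent space. Since the rank is constant, $H$, $H^{1/2}$ and the pseudoinverse $H^\dagger$ are Lipschitz there. Let $\theta\in[0,\pi/2]$ be the angle between $q$ and the line spanned by $v$. A superscript $+$ denotes the next iterate.

### B.1 One-Step Estimates

Let $S_p(q)=q-H(p)q/\|q\|$.

**Lemma B.1.** The sequence $(q_t)_{t\le n}$ is bounded. Each step satisfies $p^+-p=O(\eta^2)$, $q^+=S_p(q)+O(\eta)$, and

$$p^+-p=\eta^2W(p)+\tfrac14\big(\|\xi^+\|^2-\|\xi\|^2\big)\nabla_\Gamma\log\lambda+O\big(\eta^2(\theta+\eta+\omega(C\eta))\big).\tag{11}$$

*Proof.* Suppose $\xi=O(\eta)$. Taylor expansion gives $L=\frac12\xi^\top H\xi+O(\|\xi\|^3)$ and

$$\nabla L=H\xi+\tfrac12\nabla^3L(p)[\xi,\xi]+O\big(\omega(\|\xi\|)\|\xi\|^2\big).$$

For both algorithms, then, $\eta_t=(1+O(\eta))/\|q\|$. The step is $d=x^+-x=-H\xi/\|q\|+O(\eta^2)$.

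Let $\Pi$ be the tangent projection at $p$. Both $\xi^+$ and $p^+-p$ are $O(\eta)$. Since $\Gamma$ is $C^2$, we have $\Pi\xi^+=O(\eta\|p^+-p\|)$ and $(I-\Pi)(p^+-p)=O(\|p^+-p\|^2)$. Applying $\Pi$ to $p^+-p=d+\xi-\xi^+$ gives

$$p^+-p=\Pi d+O(\eta^3)=O(\eta^2).$$

Thus $\xi^+=\xi-H\xi/\|q\|+O(\eta^2)$, and $q^+=S_p(q)+O(\eta)$. Since $\|S_p(q)\|\le\max(\lambda-\|q\|,\|q\|-\lambda_M)$, boundedness follows by induction.

Let $\ell=\eta$ for Normalized GD and $\ell=\eta\sqrt{\lambda/2}$ for GD on $\sqrt L$. Then $\xi=\pm\|\xi\|v+O(\theta\|\xi\|)$ and $\eta_t=\ell(1+O(\theta+\eta))/(\lambda\|\xi\|)$. Differentiating the simple eigenvalue gives $\Pi\nabla^3L(p)[v,v]=\nabla_\Gamma\lambda$. Therefore

$$\Pi d=-\tfrac12\ell\|\xi\|\nabla_\Gamma\log\lambda+O\big(\eta^2(\theta+\eta+\omega(C\eta))\big),$$

$$\|\xi^+\|^2=\|\xi\|^2-2\ell\|\xi\|+\ell^2+O\big(\eta^2(\theta+\eta)\big).$$

Eliminating $\ell\|\xi\|$ gives (11), because $-\frac14\ell^2\nabla_\Gamma\log\lambda=\eta^2W$. ∎

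### B.2 Alignment with the Top Eigenvector

We use two results of ALP on the map $S=S_p$, for fixed $p$ and $q$ in the range of $H$.

- **(Q1)** (Their Theorem 3.1.) If $\langle v,S^tq\rangle\ne0$ for all $t\ge0$, then $S^{2t}q\to\pm c\lambda v$ and $S^{2t+1}q\to\mp(1-c)\lambda v$ for some $0<c<1$.
- **(Q2)** (Their Lemmas 3.4, 3.5 and A.1.) The hypothesis of (Q1) holds if $\|\Pi_jq\|\le\lambda_j$ for all $j$, $\langle v,q\rangle\ne0$ and $\|q\|<\lambda$.

**Lemma B.2.** For fixed $\delta>0$ and small $\eta$, with probability at least $1-\eta^{10}$, only $O_\delta(1/\eta)$ times $t\le n$ have $\theta_t\ge\delta$.

*Proof.* If $M=1$, then $\theta=0$. So assume $M\ge2$. We may decrease $\delta$ freely.

*The potential.* Let $P(p,q)=\|q\|-q^\top H^\dagger q$. Expanding the quadratic term gives

$$D(p,q):=P(p,S_pq)-P(p,q)=\|S_pq\|+\big\langle q/\|q\|,\,S_pq\big\rangle\ge0 .$$

If $D=0$, then $S_pq$ is a multiple of $q$, so $q$ is an eigenvector of $H$. Hence $D>0$ whenever $0<\theta<\pi/2$. By Lemma B.1,

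$$P_{t+1}-P_t=D_t+O(\eta).\tag{12}$$

On the limiting cycle in (Q1), $P=\lambda c(1-c)>0$. The states satisfying (4) with $\eta=0$ form a compact set. So (Q1), (Q2) and continuity give $b>0$ and a time $t_0=O(1)$ with $P_{t_0}\ge2b$ and $\theta_{t_0}\le\pi/4$. Decrease $b$ so that

$$\lambda_j(\lambda-\lambda_j)\ge5\lambda b\qquad(2\le j\le M).\tag{13}$$

Constants may now depend on $b$. Let $t_*$ be the first time after $t_0$ with $P<b$.

*Excursions before $t_*$.* Put $\rho=\|q\|$. Since $P\le\rho(\lambda-\rho)/\lambda$, the inequality $P\ge b$ implies $b\le\rho\le\lambda-b$. The compact set $\{P\ge b\}$ is invariant under $S$. On it, $S$ is continuous, multiplies $\langle v,q\rangle$ by a nonzero number, and multiplies $\tan\theta$ by at most $\lambda/b$.

By (Q1) and compactness, there is $N_\delta$ with the following property for small $\eta$. From any state with $P\ge b$ and $\theta\le\pi/4$, the run reaches $\theta<\delta$ within $N_\delta$ steps.

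Call $t\in(t_0,t_*)$ an *exit* if $\theta_{t-1}<\delta\le\theta_t$. For small $\delta$, an exit has $\theta_t\le\pi/4$, so $D_t\ge c_\delta>0$ by compactness. Every time in $[t_0,t_*)$ with $\theta\ge\delta$ lies within $N_\delta$ steps after $t_0$ or after an exit. By (12), $\sum_{t\le n}D_t=O(1/\eta)$. Hence there are $O_\delta(1/\eta)$ such times up to $n$. It remains to show that $t_*\le n$ is unlikely.

*A fall of the potential requires a stuck run.* Suppose $t_*\le n$. By (12), $t_*-t_0=\Omega(1/\eta)$. On the last $\lceil\eta^{-1/2}\rceil$ steps before $t_*$, equation (12) also gives $P_t=b+O(\sqrt\eta)$ and $D_t=O(\sqrt\eta)$. This window contains no exit, so $\theta<\delta$ after its first $N_\delta$ steps.

Consequently, some noise injection is followed by $2m$ noise-free steps, with $m=\lceil\eta^{-0.05}\rceil$, throughout which $\theta<\delta$ and $|P-b|<\delta$. Call such a run *stuck*.

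*Stuck runs are unlikely.* Condition on the history before one injection. Freeze $p$, $H$ and $v$ at that time, noting that $p$ moves by $o(\eta)$ in $2m$ steps. Let $E=\operatorname{span}(v_2,\dots,v_M)$ and $H_E=H-\lambda vv^\top$. Along a stuck run, $x_t=p+\alpha_tv+O(\delta\eta)$ with $|\alpha_t|\asymp\eta$, and

$$\rho_t+\rho_{t+1}=\lambda+O(\delta),\qquad\rho_t\rho_{t+1}=\lambda b+O(\delta).$$

The Jacobians of the two update maps are

$$I-\eta_t\Big(I-\frac{\nabla L\nabla L^\top}{\|\nabla L\|^2}\Big)\nabla^2L\qquad\text{and}\qquad I-\eta_t\Big(\nabla^2L-\frac{\nabla L\nabla L^\top}{2L}\Big).$$

Within distance $O(\delta\eta)$ of $x_t$, both equal $I-H_E/\rho_t+O(\delta)$. The product over two steps is therefore $J+O(\delta)$, where

$$J=I-\frac{H_E(\lambda I-H_E)}{\lambda b}.$$

This matrix is the identity on $E^\perp$. By (13), it expands $E$ by a factor of at least $4$.

Take two stuck runs whose noise vectors differ by a multiple of $v_2$. Write their difference at a later time as $e+e'$, with $e\in E$ and $e'\perp E$. Both runs are stuck, so $e=O(\delta\eta)$. If $\|e'\|\le\|e\|$, the Jacobian estimate applies between the runs for the next two steps. After them the difference is $Je+e'+O(\delta\|e\|)$. For small $\delta$, the inequality $\|e'\|\le\|e\|$ persists and $\|e\|$ at least doubles.

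The two noise vectors therefore differ by at most $2^{-m}$. By Fubini's theorem along lines parallel to $v_2$, the conditional probability of being stuck is $O(2^{-m}\eta^{-100})$. A union bound over $O(\eta^{-2})$ injections completes the proof. ∎

### B.3 Proof of Theorem 4.4

Sum (11) over at most $T/\eta^2$ steps. Summation by parts bounds the contribution of the middle term by

$$O(\eta^2)\Big(1+\sum_{t<n}\|\nabla_\Gamma\log\lambda(p_{t+1})-\nabla_\Gamma\log\lambda(p_t)\|\Big).$$

This is $o(1)$, because $\nabla_\Gamma\log\lambda$ is uniformly continuous and $p_{t+1}-p_t=O(\eta^2)$. By Lemma B.2, the remaining errors total $O(T\delta)+O_\delta(\eta)+O(T\omega(C\eta))$. Choose $\delta$ small and then $\eta$ small. Apart from the term containing $\omega$, every estimate used only $\Gamma$, $H|_\Gamma$ and the bound $B$ on the given neighborhood. ∎

## C Omitted Proofs for Normalized GD

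### C.1 Proof of Theorem 4.5

*The loss.* Identify $\mathbb R^2$ with $\mathbb C$, and write $\zeta=\zeta_1+i\zeta_2$. For $\sigma=\pm1$ and $|\zeta_2|<1/2$, let

$$h_\sigma(\zeta)=\frac1{\sigma e^{i\zeta}-1/2}=\sum_{m\ge1}2^{1-m}\sigma^me^{-im\zeta}.$$

This function has a periodic primitive, whose real part has gradient $\overline{h_\sigma}$. Add $\zeta_2^2/2$ to that real part and cut off in $\zeta_2$. This gives $\Psi_\sigma\in C_b^\infty(\mathbb R^2)$ with $\nabla\Psi_\sigma=\overline{h_\sigma}+i\zeta_2$ near the real axis.

Let $\psi$ be smooth, supported in $(1/2,2)$, and equal to $1$ near $1$. Define

$$L=y^2e^{2\mu z_1+2R},\qquad R=\sum_{n\ge1}4^{-n}\psi(4^n|y|)\,\Psi_{\operatorname{sign}y}(4^nz).$$

Since $\partial^\alpha R=O(|y|^{1-|\alpha|})$, the function $L-y^2e^{2\mu z_1}$ satisfies (2). The gradient of $L$ is a positive multiple of

$$\big(|y|(\mu+\nabla_zR),\ \operatorname{sign}(y)(1+y\,\partial_yR)\big).$$

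*Two steps.* Let $\eta=4^{-n}$, $\zeta=z/\eta$, $e=y/\eta^3$ and $g_\sigma=\mu+\nabla\Psi_\sigma(\zeta)$. Suppose $e=O(1)$, and put $\sigma=-\operatorname{sign}y$. The first step changes $z$ by $O(\eta^4)$ and changes $y$ by $\sigma\eta+O(\eta^5)$. At the new point, the gradient is a positive multiple of $(\eta g_\sigma+O(\eta^3),\sigma)$. Over the two steps,

$$\Delta\zeta=-\eta g_\sigma+O(\eta^3),\qquad\Delta e=\tfrac12\sigma|g_\sigma|^2+O(\eta^2).$$

While $\mu$ and $\zeta_2$ are small, $|g_\sigma|\asymp1$. Since $\sigma$ opposes the sign of $e$, the variable $e$ stays bounded at even times.

*Averaging.* Define

$$U=-\frac{1/\overline{g_+}+1/\overline{g_-}}{|g_+|^{-2}+|g_-|^{-2}},\qquad\beta=\frac{g_+-g_-}{|g_+|^2+|g_-|^2}.$$

Then $g_\sigma=-U+\sigma|g_\sigma|^2\beta$ for both signs. Hence $\tilde\zeta=\zeta+2\eta e\,\beta(\zeta)$ satisfies $\Delta\tilde\zeta=\eta U(\tilde\zeta)+O(\eta^2)$.

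Expanding $1/\overline{g_\sigma}=h_\sigma^{-1}+i\zeta_2h_\sigma^{-2}+O(\zeta_2^2+\mu)$ gives

$$\operatorname{Re}U=\tfrac25+O(|\zeta_2|+\mu),\qquad\operatorname{Im}U=-\tfrac25\zeta_2\big(\tfrac12+2\cos2\zeta_1\big)+O(\zeta_2^2+\mu).$$

For $Y=\tilde\zeta_2\exp(\sin2\tilde\zeta_1)$, it follows that

$$\Delta Y=\eta\big(-Y/5+O(Y^2+\mu+\eta)\big).$$

Choose $\delta$ small, and then $\mu$ and $\eta$ much smaller than $\delta$. The bound $|Y|\le3\delta$ holds initially and persists. Thus $\Delta\tilde\zeta_1\ge\eta/3$ at every double step. Since $z=\eta\tilde\zeta+O(\eta^2)$, the theorem follows. ∎

### C.2 Proof of Theorem 4.6

Write (5) as $L=\Lambda(\zeta)y^2+Q(\zeta)$, with $\zeta=(z,u)$. Fix $r\le1/10$ such that $\|\nabla^2Q\|\le1/4$ on the ball of radius $2r$. Stop the run when $\|\zeta_t\|>r$ or $|y_t-(-1)^t\eta/2|>\eta/4$.

Before stopping, $\|\nabla L\|\ge2|y_t|\ge\eta/2$, so $\eta_t\le2$. Let $d_t=-\eta_t(\nabla Q+y_t^2\nabla\Lambda)$ be the unperturbed change in $\zeta$. Then $\nabla Q\cdot d_t\le-\frac12\|d_t\|^2+C\eta^2\|d_t\|$, so

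$$Q_{t+1}\le Q_t-\tfrac14\|d_t\|^2+C\eta^4 .$$

Since $Q_0=0$, for $t\le T/\eta^2$ up to and including the stopping time,

$$Q_t+\tfrac14\sum_{j<t}\|d_j\|^2\le CT\eta^2 .$$

Cauchy–Schwarz gives $\|\zeta_t-\zeta_0\|\le C'T$. The unperturbed step in $y$ has length $\sqrt{\eta^2-\|d_t\|^2}$, which is within $\|d_t\|^2/\eta$ of $\eta$. Hence $|y_t-(-1)^t\eta/2|\le C'T\eta$. For small $T$, the run is therefore not stopped by time $T/\eta^2$.

Since $Q\ge u^4/2$, we have $|u_t|=O(\sqrt\eta)$. Since $Q$ is a sum of squares of polynomials, $\|\nabla Q\|=O(\sqrt Q)=O(\eta)$, and so $\eta_t\ge c>0$. Direct differentiation now gives

$$u_{t+1}-z_{t+1}=(u_t-z_t)\big(1-\eta_t(6u_t^2-4u_tz_t)\big)+2\eta_ty_t^2(1-z_t-2u_t)+O(\eta^5).$$

The factor multiplying $u_t-z_t$ is positive, and the second term is at least $c'\eta^2$. As $u_0-z_0>0$, we conclude that $z_t<u_t=O(\sqrt\eta)$ throughout. ∎
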